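# Exponentially Long Inner Markov Chains Can Miss the Posterior of an Exponential Random Graph Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Langevin Monte Carlo targets the posterior of an exponential random graph model (ERGM), using gradients estimated from an inner Markov chain started at the observed network. Zhang and Liang (2024) state that, for well-conditioned log-concave posteriors, it converges in 2-Wasserstein distance whatever the length of that chain. We show that their conditions do not suffice, even for Gibbs or tie-no-tie chains of length $e^{cN}$, where $N$ is the number of actors. Our main example is the dense Markov graph with edges, two-stars, three-stars and triangles, under a uniform prior on a small cube of parameters that produce nearly bipartite networks. Its posterior satisfies their conditions and has radius of order $1/N$. Yet the long-run error of the algorithm, reflected at the boundary of the cube and run with a small, inverse-polynomial learning rate, is at least of order $(N\log N)^{-1/2}$. When the two-star count is replaced by a count of high-degree actors, the algorithm returns the prior for one parameter, and its error does not vanish. Over the first model and small perturbations of it, the optimal error among all methods that access the model only through such chains is of order $N^{-1/2}$. Pseudolikelihood already attains it.

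**MSC2020 subject classifications:** Primary 62F15; secondary 05C80, 65C05.

**Keywords:** inner Markov chain, lower bound, Markov graph, pseudolikelihood, Wasserstein distance.

## 1 Introduction

An exponential random graph model (ERGM) assigns to a simple graph $y$ on $N$ actors the probability

$$p(y|\theta)=e^{\theta^TS(y)}/Z(\theta),\qquad \theta\in\Theta\subset\mathbb R^p. \tag{1.1}$$

Since $Z(\theta)$ is intractable, most methods of inference compare the observed network with auxiliary networks produced by an inner Markov chain. Examples are double Metropolis–Hastings (Liang, 2010), the approximate exchange algorithm (Caimo and Friel, 2011), noisy Langevin and Hamiltonian Monte Carlo (Alquier et al., 2016; Stoehr et al., 2019), and contrastive divergence (Hinton, 2002). The existing results on how long this chain must be fall into two groups.

The first group gives guarantees. Alquier et al. (2016), and Glaser et al. (2024) for contrastive divergence, work under mixing assumptions on the inner chain. Zhang and Liang (2024) make no such assumption. They require the curvature of the log-posterior to be of order $N^\kappa$ in all directions, and state an error bound in which $m$ auxiliary networks leave a bias of order $\sqrt p/(mN^{\kappa/2})$.

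The second group studies obstructions. Bhamidi et al. (2011) proved exponentially slow mixing for ferromagnetic ERGMs at low temperature. Slow mixing from a worst-case start need not harm a chain started at the data, however, and Bresler et al. (2024) proved rapid mixing within the phases of those models. A strongly negative triangle parameter produces nearly bipartite networks (Chatterjee and Diaconis, 2013). In that regime of the edge–triangle model, Mukherjee et al. (2026) showed that pseudolikelihood, which uses only single-dyad changes, estimates both parameters at rate $1/N$. The closest negative result is due to Koehler et al. (2023). For independent samples from a continuous exponential family, they showed that score matching becomes inefficient once a smoothed indicator of a sparse cut is added to the sufficient statistics.

In this paper we prove lower bounds for two ERGMs that satisfy all the conditions of Zhang and Liang, with $p=4$ and $\kappa=2$. The first is the Markov graph of Frank and Strauss (1986) with stars of order at most three. It contains no specially designed statistic. On a cube of parameters, its likelihood determines $\theta$ to within $1/N$, but exponentially long inner chains yield only $N^{-1/2}$, up to a logarithm. The second model has one statistic chosen in the spirit of Koehler et al., and there noisy Langevin Monte Carlo is inconsistent. To our knowledge, a gap in rate between likelihood and these methods has not previously been proved for an ERGM built from subgraph counts.

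The mechanism is a count of dimensions. A typical network has two blocks of unequal size, so it is described by three block densities and one block size. Each of these four numbers carries Fisher information of order $N^2$. Dyad updates readily change the densities, but they need exponential time to move an actor between blocks. The inner chain therefore misses the leading-order information in one of the four directions.

Section 2 specifies the algorithm and the models. Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2 Noisy Langevin Monte Carlo for Two Markov Graph Models

### 2.1 The Algorithm

Let the prior be uniform on a cube $\Theta$. The algorithm iterates

$$\theta^{(t+1)}=\mathcal R\Big(\theta^{(t)}+\frac\epsilon2\,b^{(t)}+\mathcal N(0,\epsilon I)\Big),\qquad b^{(t)}=S(y)-\frac1m\sum_{j=1}^mS(\tilde y_j). \tag{2.1}$$

Here $\tilde y_1,\dots,\tilde y_m$ are collected at prescribed times from an inner chain that starts at $y$ and has invariant law $p(\cdot|\theta^{(t)})$. The map $\mathcal R$ reflects a point in the faces of $\Theta$ until it lies in $\Theta$. Zhang and Liang do not state a boundary rule, so we also treat the recursion without $\mathcal R$.

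### 2.2 On the Inner Markov Chain

We allow both samplers used by Zhang and Liang. The Gibbs sampler updates one dyad at a time, in a fixed or a uniformly random order. The tie-no-tie (TNT) sampler (Morris et al., 2008) proposes, with probability $1/2$ each, to delete a uniformly chosen tie or to add a uniformly chosen non-tie, and applies the Metropolis–Hastings rule. The *length* $L$ of an inner chain is its number of dyad updates.

An *inner-chain procedure with budget $B$* is any randomized algorithm of the following kind.

- It is given $y$ and $\Theta$, and it outputs a parameter value.
- It may start Gibbs or TNT chains at $y$ and advance them for $B$ updates in total. Before each update it may choose a new parameter in $\Theta$.
- It sees all visited networks, including $y$, and the value of $S$ at every network within one dyad of a visited one. It has no other access to $S$.

This class contains the methods listed after (1.1) when their chains are run in this way, including versions with a persistent chain. It also contains the maximum pseudolikelihood estimator (MPLE; Strauss and Ikeda, 1990), for which $B=0$.

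### 2.3 The Models

Let $d_i$ be the degree of actor $i$ divided by $N$, and let $T(y)$ be the number of triangles. Put $h(d)=\min\{1,\max\{0,3d-1\}\}$ and

$$S(y)=\Big(N\sum_id_i,\ \ N\sum_id_i^3,\ \ \frac{6T(y)}N,\ \ N\sum_ig(d_i)\Big)^T. \tag{2.2}$$

- **Model I** has $g(d)=d^2$. If $E_1,E_2,E_3$ count edges, two-stars and three-stars, then $S_1=2E_1$, $S_2=(6E_3+6E_2+2E_1)/N^2$ and $S_4=(2E_2+2E_1)/N$. This is the usual dense scaling of the Markov graph with these three counts and $T$.
- **Model II** has $g=h$, so that $S_4/N$ is a soft count of high-degree actors.

In both models,

$$\theta^*=\beta\,(-\tfrac18,\,1,\,-2,\,0)^T,\qquad\Theta=\theta^*+[-r,r]^4,\qquad\Theta_0=\theta^*+[-\tfrac r2,\tfrac r2]^4.$$

Throughout, $\beta$ is a sufficiently large constant, $r>0$ is sufficiently small given $\beta$, the constant $c_*>0$ is sufficiently small given both, and $N$ is large. For $|\gamma|\le r$, the *perturbed statistic* $S^\gamma$ has first coordinate $N\sum_i\{d_i+\gamma h(d_i)\}$ and otherwise equals $S$.

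## 3 Convergence Analysis

Let $\pi_N^*\propto e^{-U}$ be the posterior, and let $\pi_N^{(t)}$ be the law of $\theta^{(t)}$ given $y$. The conditions of Zhang and Liang are as follows.

(A.1) $c_0N^\kappa I\preceq\nabla^2U\preceq c_1N^\kappa I$ on $\Theta$, for positive constants $c_0,c_1,\kappa$.

(A.2) $\int\|\theta\|^2d\pi_N^*=O(p)$.

(A.3) $\mathbb E_\theta\|\nabla U(\theta)\|^2=O(N^\kappa(\|\theta\|^2+p))$.

Because $\nabla\log Z$ is bounded, (A.1) cannot hold on all of $\mathbb R^p$ under a flat or fixed Gaussian prior. This is why we take $\Theta$ bounded. Under (A.1)–(A.3), Theorem 3.1(i) of their paper asserts that

$$\limsup_{t\to\infty}W_2(\pi_N^{(t)},\pi_N^*)=O\Big(\frac{\sqrt p}{mN^{\kappa/2}}+\sqrt{\epsilon p}\Big). \tag{3.1}$$

We first verify the conditions.

**Theorem 3.1.** *In Models I and II, uniformly over $\theta\in\Theta$ and $|\gamma|\le r$,*

$$cN^2I\preceq\operatorname{Cov}_\theta(S^\gamma)\preceq CN^2I.$$

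*Hence (A.1)–(A.3) hold with $\kappa=2$. If $y\sim p(\cdot|\theta^\circ)$ with $\theta^\circ\in\Theta$, then $\mathbb E\,W_2^2(\pi_N^*,\delta_{\theta^\circ})\le C/N^2$, and the maximum likelihood estimator over $\Theta$ has error $O_P(1/N)$.*

**Theorem 3.2.** *Let $y\sim p(\cdot|\theta^\circ)$ with $\theta^\circ\in\Theta_0$. Run (2.1) from any initial law, with any $m$ and any inner chain of Section 2.2 of length $L\le e^{c_*N}$. Then $\pi_N^{(t)}$ converges to a limit $\pi_N^\infty$, and the following hold.*

*(i) Consider Model I, and fix $a>2$ and $\alpha\in(0,1)$. There is $c>0$ such that, if $N^{-a}\le\epsilon\le c_*N^{-2}$, then with probability at least $1-\alpha$,*

$$W_2(\pi_N^\infty,\pi_N^*)\ge\frac c{\sqrt{N\log N}}.$$

*(ii) Consider Model II with any $\epsilon\in(0,1]$. As $N\to\infty$, the law of $\theta_4$ under $\pi_N^\infty$ converges weakly, in probability, to its prior. In particular, $W_2(\pi_N^\infty,\pi_N^*)\ge r/2$ with probability tending to one.*

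*(iii) Consider Model II with $\epsilon\le N^{-2}$. If $\mathcal R$ is omitted from (2.1), then $\limsup_tW_2(\pi_N^{(t)},\pi_N^*)\ge cN^{-2/3}$ with probability tending to one.*

**Remark 3.1.** For $\epsilon=N^{-3}$, the right side of (3.1) is $O(1/N)$. Each part of Theorem 3.2 therefore shows that (3.1) does not follow from (A.1)–(A.3). By part (ii), even convergence to zero does not follow, and no subexponential growth of $m$ restores it. By part (iii), the failure of (3.1) is not caused by the boundary rule.

The next theorem shows that a different use of the inner chains does not help. Write $\hat\pi$ for the law of the output of a procedure, given $y$.

**Theorem 3.3.** *Let $\tau_N=N^{-1/2}$ in Model I, and let $\tau_N$ be a sufficiently small constant in Model II. There are $\theta'\in\Theta$ and a statistic $S'$, equal to $S^\gamma$ plus a constant vector with $|\gamma|\le\min\{r,C\tau_N\}$, with the following property. Every inner-chain procedure with budget $e^{c_*N}$ satisfies*

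$$\mathbb P\{W_2(\hat\pi,\pi_N^*)\ge\tau_N/10\}\ge c$$

*either for the statistic $S$ with data drawn at $\theta^*$, or for the statistic $S'$ with data drawn at $\theta'$.*

**Theorem 3.4.** *In Model I, let $\hat\theta$ be the MPLE over $\Theta$. Then $\|\hat\theta-\theta^\circ\|=O_P(N^{-1/2})$, uniformly over $\theta^\circ\in\Theta$ and $|\gamma|\le r$. For $\theta^\circ\in\Theta_0$, also $\mathbb P(\|\hat\theta-\theta^\circ\|\ge N^{-1/2})\ge c$.*

**Remark 3.2.** By Theorems 3.1 and 3.4, the point mass at $\hat\theta$ has Wasserstein error $O_P(N^{-1/2})$. Over Model I and its perturbations, the minimax error of inner-chain procedures is thus of order $N^{-1/2}$ for every budget between $0$ and $e^{c_*N}$. In Model I itself, pseudolikelihood converges at a strictly slower rate than likelihood.

**Remark 3.3.** The models are not computationally hard to estimate. Using the algebraic form of $S$, one can estimate $\theta^\circ$ to within $O_P(1/N)$ by solving four linear equations; see the end of Section P.3. The obstruction comes from accessing the model through dyad updates.

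## 4 Conclusion

Curvature of the posterior does not control the bias caused by the inner chain. In a standard four-parameter Markov graph, the block size carries leading-order information that Gibbs and TNT chains do not reach in subexponential time. A valid version of (3.1) needs an additional assumption on the inner chain.

Our examples are dense and have large $\beta$, and we make no claim about sparse networks. We also prove no upper bound for (2.1) itself, so the exact order of its error in Model I is not determined here. The proofs suggest adding moves that redraw all dyads of one actor at once, but we have not analyzed such samplers.

## Appendix: Proof of Theorems

Fix $\eta=10^{-3}$ and assume $\beta r\le10^{-2}$. Constants $c,C$ and those in $O(\cdot)$ may depend on $\beta$ and $r$, but not on $N,\theta,\gamma$ or the set $A$ below. Constants written $C_0$ are absolute. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\mathbb R^4$. We write $S$ for $S^\gamma$, so that

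$$S=N\sum_iG(d_i)+\frac{6T}N\mathbf e_3,\qquad G(d)=(d+\gamma h(d),\,d^3,\,0,\,g(d))^T.$$

With $f(d)=d^3-d/8$, the function $\theta^TG-\beta f$ is bounded by $1$ and is $1$-Lipschitz. We will use the overlap inequality (Tsybakov, 2009, Lemma 2.6)

$$\sum_y\min\{\mu(y),\nu(y)\}\ge\tfrac12e^{-\mathrm{KL}(\mu\|\nu)}. \tag{P.1}$$

### P.1 Typical Networks and the Inner Chain

Consider sets $A$ of actors with $\big||A|/N-\frac14\big|\le\eta$. Call $A$ class 1 and its complement class 2. A *defect* is a dyad on which $y$ differs from the complete bipartite graph between the classes. Let $\Omega_A$ be the set of networks with at most $\eta N$ defects at each actor, and let $\Omega_A^\circ$ be the set with at most $\eta N/2$. Put $\mu_{\theta,A}=p(\cdot\,|\,\theta,\Omega_A)$.

On $\Omega_A$, the $d_i$ are within $2\eta$ of $3/4$ in class 1 and of $1/4$ in class 2. Hence the sets $\Omega_A$ are disjoint, and $G$ is smooth near the relevant degrees. Let $\Delta_eF$ be the value of $F$ with dyad $e$ present minus its value with $e$ absent. Let $n_{ij}$ be the number of common neighbours of $i$ and $j$, divided by $N$. On $\Omega_A$,

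$$\Delta_{ij}S=G'(d_i)+G'(d_j)+6n_{ij}\mathbf e_3+O(1/N). \tag{P.2}$$

Thus $\theta^T\Delta_eS/\beta$ is within $0.1$ of $-47/8$, $13/8$ and $-23/8$ for dyads of types $11$, $12$ and $22$, respectively. We record two facts valid on $\Omega_A$.

**(F1)** Creating a defect multiplies the likelihood by at most $e^{-\beta}$. Removing one multiplies it by at least $e^\beta$.

**(F2)** For disjoint dyads, $\Delta_{e'}\Delta_eS=0$. For distinct adjacent dyads, $\Delta_{e'}\Delta_eS=O(1/N)$ and $|\theta^T\Delta_{e'}\Delta_eS|\le20\beta/N$.

**Lemma 1.** *Under $p(\cdot|\theta)$, the set $\bigcup_A\Omega_A$ has probability at least $1-e^{-cN}$.*

*Proof.* *Step 1: an extremal problem.* For a graphon $W$ with degree function $d$ and triangle density $t(W)$, put $H(W)=\int f(d)-2t(W)$. Let $\lambda_0=9/128$ and $\psi(u)=(f(u)-\lambda_0)/u$ on $(0,1]$. The function $\psi$ is strictly increasing, and $\psi'<3$ on $[\frac12,1]$. With $z=u(1-u)$,

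$$\psi(u)+\psi(1-u)=-2(z-3/16)^2/z.$$

It follows that

$$\psi(u)+\psi(u')\le4(u+u'-1)_+,$$

with equality only if $\{u,u'\}=\{\frac14,\frac34\}$. Indeed, if $u+u'<1$, raise one argument until the sum is $1$. If $u+u'>1$, lower the arguments within $[\frac12,1]$ until the sum is $1$.

As in Goodman (1959), two points with degrees $d_s,d_{s'}$ have codegree at least $(d_s+d_{s'}-1)_+$. Therefore

$$H(W)-\lambda_0\le-\lambda_0|\{d=0\}|+\frac12\iint W(s,s')\big[\psi(d_s)+\psi(d_{s'})-4(d_s+d_{s'}-1)_+\big]\le0.$$

Equality forces almost all degrees to be $1/4$ or $3/4$, with ties only between the two kinds. The two parts then have measures at least $3/4$ and $1/4$. So the only maximizer is the complete bipartite graphon with these parts, and it attains $\lambda_0$.

*Step 2: stability.* Graphon space is compact in cut distance, and subgraph densities are continuous on it (Lovász and Szegedy, 2007). Near-maximizers are therefore close to the maximizer in cut distance. The maximizer is $\{0,1\}$-valued with two steps, so its $L^1$ distance from any graphon is at most four times the cut norm of the difference. Rounding a fractional bipartition of the actors at random gives the following. For each $\delta>0$ there is $\zeta>0$ such that, for large $N$, every network with $H(y)\ge\lambda_0-\zeta$ has at most $\delta N^2$ defects relative to some $A$ with $\big||A|/N-\frac14\big|\le\delta$.

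Now $|\theta^TS-\beta N^2H|\le C_0N^2$, and there are fewer than $2^{N^2}$ networks. Hence $\mathbb P(H<\lambda_0-\zeta)\le e^{-N^2}$ when $\beta$ is large given $\delta$.

*Step 3: single actors.* Fix such an $A$ and an actor $i$. Condition on the dyads not containing $i$, and suppose that they include at most $\delta N^2$ defects. Give $i$ a neighbourhood with $\alpha_1N$ actors in $A$ and $\alpha_2N$ outside. Its conditional log-weight is $\beta NR(\alpha)$, up to an error $C_0(\beta\delta+1)N$, where

$$R(\alpha)=(\alpha_1+\alpha_2)^3+\tfrac{23}{16}\alpha_1-\tfrac1{16}\alpha_2-12\alpha_1\alpha_2.$$

On $[0,\frac14]\times[0,\frac34]$, this function is strictly convex in each variable. Its values at the corners $(0,0)$, $(\frac14,0)$, $(0,\frac34)$, $(\frac14,\frac34)$ are $0$, $\frac38$, $\frac38$, $-\frac{15}{16}$. So only the middle two corners maximize it.

Take $\delta\le\eta/8$ small and then $\beta$ large. There are at most $2^N$ neighbourhoods. Hence, with conditional probability at least $1-e^{-2N}$, the neighbourhood of $i$ differs from $A$ or from $A^c$ in at most $\eta N/2$ actors.

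Take a union bound over $i$ and $A$. Outside an event of probability $e^{-cN}$, this property holds for every actor, relative to the set $A$ of Step 2. An actor whose neighbourhood is close to its own class has at least $N/2$ defects, so there are at most $4\delta N$ such actors. Moving them to the other class gives a set $A'$ with $y\in\Omega_{A'}$. ∎

**Lemma 2.** *(a) $\mu_{\theta,A}(\Omega_A^\circ)\ge1-e^{-cN}$.*

*(b) Start inner chains at $y\in\Omega_A^\circ$ and run them for at most $e^{c_*N}$ updates in total, at adaptively chosen parameters in $\Theta$. With probability at least $1-e^{-cN}$, none of them leaves $\Omega_A$.*

*Proof.* By (F1), the defects under $\mu_{\theta,A}$ are dominated by independent Bernoulli$(e^{-\beta})$ variables. This gives (a).

For the Gibbs sampler, use a fresh uniform variable at each update. Arrange that, inside $\Omega_A$, the update leaves a defect only if this variable is at most $e^{-\beta}$. Up to the exit time, every new defect at actor $i$ is a dyad whose latest uniform variable was this small. At a given time, there are more than $\eta N/2$ such dyads with probability at most $e^{-cN}$.

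For TNT, the numbers of ties and non-ties on $\Omega_A$ both lie in $[N^2/6,N^2/3]$. Let $D$ be the number of defects at $i$. By (F1), $D$ increases with probability at most $9e^{-\beta}/N$. When $D>\eta N/2$, it decreases with probability at least $\eta/(2N)$. So $2^D$ is a supermartingale during each excursion above $\eta N/2$, up to the exit time. Such an excursion passes $\eta N$ with probability at most $2^{1-\eta N/2}$.

A union bound over actors, chains and times proves (b). ∎

### P.2 Fluctuations with the Blocks Fixed

In this section, expectations are under $\mu=\mu_{\theta,A}$. Let $\sigma$ be the logistic function and $\sigma_e=\sigma(\theta^T\Delta_eS)$. On $\Omega_A^\circ$, this is the conditional probability of $y_e=1$ given the other dyads. So for $F$ bounded by a fixed power of $N$,

$$\mathbb E[(y_e-\sigma_e)F]=\mathbb E[\sigma_e(1-\sigma_e)\Delta_eF]+O(e^{-cN}). \tag{P.3}$$

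The next lemma uses the Bochner method of Boudou et al. (2006). The hard constraint is handled through positive definiteness, an idea used for continuum gases by Kondratiev et al. (2013).

**Lemma 3.** *(a) For every $F$, $\operatorname{Var}F\le\sum_e\mathbb E(\Delta_eF)^2$.*

*(b) Suppose that $\phi_e=O(1)$ depends only on the other dyads adjacent to $e$, and that $\Delta_{e'}\phi_e=O(1/N)$. Then*

$$\mathbb E\Big(\sum_e\phi_e(y_e-\sigma_e)\Big)^2\le C\Big(N+\sum_e\mathbb E\phi_e^2\Big).$$

*Proof.* Identify $y$ with its set $z$ of defects. The allowed sets are closed under taking subsets. Put $b_e(z)=\mu(z+e)/\mu(z)$ for $e\notin z$, and $b_{ee'}(z)=\mu(z+e+e')/\mu(z)$ for distinct $e,e'\notin z$. Set both to zero otherwise. By (F1), $b_e\le e^{-\beta}$. Write $D_eF(z)=F(z+e)-F(z)$. For a family of functions $u=(u_e)$, define

$$\mathcal Du(z)=\sum_{e\in z}u_e(z-e)-\sum_eb_e(z)u_e(z).$$

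Expand the square and apply the change of variables $\mathbb E\sum_{e\in z}F_e(z-e)=\mathbb E\sum_eb_eF_e(z)$ once or twice. This gives

$$\mathbb E(\mathcal Du)^2=\mathbb E\sum_eb_eu_e^2+\mathbb E\sum_{e,e'}b_{ee'}\,D_{e'}u_e\,D_eu_{e'}+\mathbb E\sum_{e,e'}M_{ee'}(b_eu_e)(b_{e'}u_{e'}), \tag{P.4}$$

where $M_{ee'}=1-b_{ee'}/(b_eb_{e'})$ for $b_e,b_{e'}>0$.

Call an actor *tight* if it has exactly $\lfloor\eta N\rfloor-1$ defects. We have $M_{ee}=1$. By (F2), $M_{ee'}=0$ for disjoint dyads. For adjacent dyads, $M_{ee'}=1$ if the shared actor is tight, and $|M_{ee'}|\le21\beta/N$ otherwise. For any reals $x_e$, a tight actor $i$ contributes $(\sum_{e\ni i}x_e)^2-\sum_{e\ni i}x_e^2$ to the off-diagonal part of the quadratic form. Hence

$$\sum_{e,e'}M_{ee'}x_ex_{e'}\ge-(1+42\beta)\sum_ex_e^2.$$

For (a), take $u_e=D_eF$. The middle term of (P.4) is then nonnegative. Since $(1+42\beta)e^{-\beta}\le\frac12$, we get $\mathbb E(\mathcal DDF)^2\ge\frac12\mathcal E(F)$, where

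$$\mathcal E(F)=\mathbb E\sum_eb_e(D_eF)^2=\mathbb E[F\,\mathcal DDF].$$

The operator $\mathcal DD$ is self-adjoint and nonnegative, and its kernel consists of the constants. Its nonzero eigenvalues are therefore at least $1/2$. So $\operatorname{Var}F\le2\mathcal E(F)$, which implies (a).

For (b), let $\bar b_e$ be the odds of a defect at $e$ in the unconditioned model. Take $u_e=\pm\phi_e/(1+\bar b_e)$, with the minus sign for dyads of type $12$. On $\Omega_A^\circ$, we have $\mathcal Du=\sum_e\phi_e(y_e-\sigma_e)$, and no actor is tight. So the first and third terms of (P.4) are at most $C\sum_e\mathbb E\phi_e^2+O(e^{-cN})$. The second has $O(N^3)$ nonzero summands, each $O(N^{-2})$. The complement of $\Omega_A^\circ$ contributes $O(e^{-cN})$ to either side. ∎

We next introduce the block densities. For $|x-\frac14|\le\eta$, put $x_1=x$ and $x_2=1-x$. Let $q=(q_{11},q_{12},q_{22})\in[0,1]^3$ be within $\eta$ of $(0,1,0)$ in each coordinate, with $q_{21}=q_{12}$. Define

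$$\bar d_a=\sum_bx_bq_{ab},\qquad\bar n_{ab}=\sum_lx_lq_{al}q_{bl},\qquad\ell_{ab}=G'(\bar d_a)+G'(\bar d_b)+6\bar n_{ab}\mathbf e_3.$$

As in (F1), $|\theta^T\ell_{ab}|\ge\beta$, with signs $-,+,-$ for the three types. Thus $q\mapsto(\sigma(\theta^T\ell_{ab}))_{ab}$ maps this set of $q$ into itself, with Lipschitz constant at most $C_0\beta e^{-\beta}$. It has a unique fixed point $q(\theta,x)$, which is smooth in $(\theta,x)$.

Unless stated otherwise, we evaluate at this fixed point with $x=|A|/N$. We write $q_e,\ell_e$ according to the type of $e$, and put $\lambda(w)=\max_{ab}|w^T\ell_{ab}|$.

**Lemma 4.** *For any set of at most four distinct dyads, $\mathbb E\prod y_e=\prod q_e+O(1/N)$. For $i$ in class $a$, $\mathbb E(d_i-\bar d_a)^2\le C/N$. Moreover, for unit vectors $w$,*

$$\mathbb E\|\Delta_eS-\ell_e\|^2\le C/N,\qquad\operatorname{Var}(w^TS)\le C\{N^2\lambda(w)^2+N\}. \tag{P.5}$$

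*Proof.* Put $\xi_e=y_e-q_e$. Let $a_1=\max_e|\mathbb E\xi_e|$, and let $a_2$ be the maximum of $|\mathbb E\prod\xi_e|$ over sets of two to four distinct dyads. Flipping one dyad changes any $\sigma_e$ by $O(1/N)$. Applying (P.3) to one factor at a time therefore gives $\mathbb E\prod\xi_e=\mathbb E\prod(\sigma_e-q_e)+O(1/N)$. Hence

$$a_2\le\max_e\mathbb E(\sigma_e-q_e)^2+C/N.$$

For $e=ij$ of type $ab$, let $V_e=(d_i-\bar d_a,\ d_j-\bar d_b,\ n_{ij}-\bar n_{ab})$. By (P.2),

$$|\sigma_e-q_e|\le C_0\beta e^{-\beta}\|V_e\|+C/N.$$

Up to $O(1/N)$, the coordinates of $V_e$ are the averages over $l$ of $\xi_{il}$, of $\xi_{jl}$, and of $q_{il}\xi_{jl}+q_{jl}\xi_{il}+\xi_{il}\xi_{jl}$. Squaring gives $\mathbb E\|V_e\|^2\le C_0a_2+C/N$. For large $\beta$, these inequalities imply $a_2\le C/N$ and $\mathbb E\|V_e\|^2\le C/N$.

By (P.3) and a second-order expansion of $\sigma_e$ in $V_e$, we now get $a_1\le C_0\beta e^{-\beta}a_1+C/N$. So $a_1\le C/N$. This proves the moment estimates, and the variance bound follows from Lemma 3(a). ∎

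For $|A|=k$, let $\bar S_k=\mathbb ES$ and $Z_k=\sum_{y\in\Omega_A}e^{\theta^TS(y)}$. Choose a unit vector $v=v(\theta,k)$ orthogonal to the three vectors $\ell_{ab}$. Replacing $\theta$ by $\theta+sv$ leaves the fixed point $q$ unchanged. By (P.5), the variance of $v^TS$ is therefore at most $CN$ under every $\mu_{\theta+sv,A}$ with $\theta+sv\in\Theta$. Integrating twice in $s$ gives

$$\log\mathbb E\,e^{s\,v^T(S-\bar S_k)}\le CNs^2\qquad(\theta\in\Theta_0,\ |s|\le r/2). \tag{P.6}$$

This is the direction that the inner chain misses.

### P.3 The Block Size and the Proof of Theorem 3.1

Let $\operatorname{ent}(q)=-q\log q-(1-q)\log(1-q)$, and define

$$\rho_a=G(\bar d_a)+\sum_bx_bq_{ab}G'(\bar d_b)+3\sum_{b,l}x_bx_lq_{ab}q_{al}q_{bl}\,\mathbf e_3,$$

$$\Phi(\theta,x)=\theta^T(\rho_1-\rho_2)+\sum_bx_b\{\operatorname{ent}(q_{1b})-\operatorname{ent}(q_{2b})\}.$$

**Lemma 5.** *Suppose that $k$ and $k+1$ are both allowed sizes of $A$. With $x=k/N$ and $\|w\|=1$,*

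$$\log(Z_{k+1}/Z_k)=N\Phi(\theta,x)+O(1), \tag{P.7}$$

$$|w^T(\bar S_{k+1}-\bar S_k)-Nw^T(\rho_1-\rho_2)|\le C\{N\lambda(w)+\sqrt N\}. \tag{P.8}$$

*Proof.* We use a cavity argument. Take $|A|=k$ and $i\notin A$. Let $\mu_1=\mu_{\theta,A\cup\{i\}}$ and $\mu_2=\mu_{\theta,A}$, so that $i$ is in class $a$ under $\mu_a$. Denote their normalizing constants by $Z^{(1)}=Z_{k+1}$ and $Z^{(2)}=Z_k$.

Let $S^-$ be the statistic of the network with $i$ deleted, keeping the normalization $N$. Let $\mu^-\propto e^{\theta^TS^-}$ be the law on such networks with at most $\eta N$ defects per actor, with normalizing constant $Z^-$. The proofs of Lemmas 2(a), 3 and 4 apply to $\mu^-$. They also allow $x$ to differ from the class fraction by $O(1/N)$.

Define $\nu_a$ as follows. Draw from $\mu^-$, join $i$ independently to each actor of class $b$ with probability $q_{ab}$, and condition on the support of $\mu_a$. The conditioning event has probability $1-O(e^{-cN})$. So the moment estimates of Lemma 4 hold under both $\mu_a$ and $\nu_a$. On their support,

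$$S-S^-=NG(d_i)+\sum_jy_{ij}G'(d_j)+\frac3N\sum_{j\ne l}y_{ij}y_{il}y_{jl}\,\mathbf e_3+O(1).$$

By Taylor expansion, this has mean $N\rho_a+O(1)$ under both laws.

Let $X$ be $\theta^T(S-S^-)$ minus the log-probability of the dyads at $i$ under the independent law. Then $\mu_a\propto e^X\nu_a$, and under both laws

$$\mathbb EX=N\Big\{\theta^T\rho_a+\sum_bx_b\operatorname{ent}(q_{ab})\Big\}+O(1).$$

Jensen's inequality gives $\mathbb E_{\nu_a}X\le\log\mathbb E_{\nu_a}e^X\le\mathbb E_{\mu_a}X$. The middle term is $\log(Z^{(a)}/Z^-)+o(1)$. This proves (P.7), and it also shows that $\mathrm{KL}(\mu_a\|\nu_a)\le C$.

By (P.1), $\mu_a$ and $\nu_a$ overlap in mass at least $c$. The means of any function under these two laws therefore differ by at most $C$ times the sum of its standard deviations. For $w^TS^-$, Lemmas 3(a) and 4 bound both standard deviations by $C\{N\lambda(w)+\sqrt N\}$. Finally, $\mathbb E_{\nu_a}S^-=\mathbb E_{\mu^-}S^-+o(1)$ for both values of $a$. Subtracting the two cases proves (P.8). ∎

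At $\theta=\theta^*$ and $\gamma=0$, both $q-(0,1,0)$ and its $x$-derivative are exponentially small in $\beta$. So as $\beta\to\infty$, $\Phi/\beta$ converges in $C^1$ to

$$\frac d{dx}\{xf(1-x)+(1-x)f(x)\}=\{\tfrac34-4x(1-x)\}(1-2x).$$

This limit vanishes at $1/4$ and has derivative below $-1/2$ for $|x-\frac14|\le\eta$. For large $\beta$ and small $r$, it follows that $-C\le\partial_x\Phi\le-1$, and that $\Phi(\theta,\cdot)$ has a zero $x(\theta)$ within $\eta/2$ of $1/4$.

Let $K=|A|$ when $y\in\Omega_A$, and put $k_\theta=\lfloor Nx(\theta)\rfloor$. We have $\mathbb P(K=k)\propto\binom NkZ_k$. Hence (P.7) and Lemma 1 yield

$$\mathbb P(K=k)\le Ce^{-c(k-k_\theta)^2},\qquad\mathbb P(K=k_\theta)\ge c,\qquad\mathbb P(K=k_\theta+1)\ge c. \tag{P.9}$$

**Lemma 6.** *The vectors $\ell_{11},\ell_{12},\ell_{22},\rho_1-\rho_2$ are uniformly linearly independent.*

*Proof.* By compactness, and since $r$ is small, it suffices to prove independence for $\gamma=0$. Suppose that $w$ is orthogonal to all four vectors. Since

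$$\ell_{11}+\ell_{22}-2\ell_{12}=6\sum_lx_l(q_{1l}-q_{2l})^2\,\mathbf e_3,$$

we have $w_3=0$. Then $\varphi=w^TG$ satisfies $\varphi'(\bar d_1)=\varphi'(\bar d_2)=0$, and so $\varphi(\bar d_1)-\varphi(\bar d_2)=w^T(\rho_1-\rho_2)=0$.

In Model I, Rolle's theorem gives a third zero of the quadratic $\varphi'$, so $w=0$. In Model II, the two derivative conditions give $w_1=w_2=0$, and the last condition gives $w_4=0$. ∎

*Proof of Theorem 3.1.* Let $\|w\|=1$. The conditional variances of $w^TS$ are at most $CN^2$ by (P.5), and $\|\bar S_k-\bar S_{k_\theta}\|\le CN|k-k_\theta|$ by (P.8). Together with (P.9) and Lemma 1, this gives $\operatorname{Var}_\theta(w^TS)\le CN^2$.

For the lower bound, take $|A|=k_\theta$. Let $F$ be the sum of $y_e-\sigma_e$ over dyads of type $ab$. Lemma 3(b) gives $\mathbb EF^2\le CN^2$ under $\mu_{\theta,A}$. By (P.3) and (P.5),

$$|\operatorname{Cov}(F,w^TS)|\ge cN^2|w^T\ell_{ab}|-CN^{3/2}.$$

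So the conditional standard deviation of $w^TS$ is at least $cN\lambda(w)-C\sqrt N$. By (P.9), the unconditional standard deviation is at least a constant times the conditional one. It is also at least $c|w^T(\bar S_{k_\theta+1}-\bar S_{k_\theta})|$. Combining these bounds with (P.8) and Lemma 6 gives

$$\operatorname{Var}_\theta(w^TS)^{1/2}\ge cN\{\lambda(w)+|w^T(\rho_1-\rho_2)|\}-C\sqrt N\ge c'N.$$

Conditions (A.1)–(A.3) follow because $\nabla^2U=\operatorname{Cov}_\theta S$, $\nabla U=\mathbb E_\theta S-S(y)$, and $\Theta$ is bounded.

The divergence theorem on $\Theta$ gives $\int(\theta-\theta^\circ)^T\nabla U\,d\pi_N^*\le4$. With $\varrho=W_2(\pi_N^*,\delta_{\theta^\circ})$, strong convexity then gives $cN^2\varrho^2\le4+\varrho\|\nabla U(\theta^\circ)\|$. It also bounds the error of the maximum likelihood estimator by $C\|\nabla U(\theta^\circ)\|/N^2$. Since $\mathbb E\|\nabla U(\theta^\circ)\|^2\le CN^2$, both remaining claims follow. ∎

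To justify Remark 3.3, regard $\theta^T\ell_{ab}=\operatorname{logit}q_{ab}$ and $\Phi=0$ as four linear equations in $\theta$, for given $(x,q)$. They are nonsingular by Lemma 6, and $\theta^\circ$ solves them at $x=x(\theta^\circ)$, $q=q(\theta^\circ,x(\theta^\circ))$. By (P.9) and Lemmas 3(a) and 4, the observed block fraction and block densities are within $O_P(1/N)$ of these values. Substituting them gives the estimator.

### P.4 Proof of Theorem 3.2

We first show that a small drift cannot confine a Gaussian random walk.

**Lemma 7.** *Let $s_{t+1}=s_t+\sqrt\epsilon\,\zeta_t+\xi_t$, where $\zeta_t$ is standard normal and independent of $s_t$. Suppose that $\limsup\mathbb E|\xi_t|\le\epsilon M$ and that $\varrho^2=\max\{\epsilon,\limsup\mathbb Es_t^2\}$ is finite. Then $\varrho M\ge1/8$.*

*Proof.* Let $a=\limsup\mathbb E\cos(s_t/\varrho)$, so that $a\ge1/2$. The recursion gives $a\le e^{-\epsilon/(2\varrho^2)}a+\epsilon M/\varrho$. Now use $1-e^{-u}\ge u/2$ for $0\le u\le1/2$. ∎

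For fixed $N$, the transition density of (2.1) is bounded below on $\Theta$, so the chain converges to a unique invariant law $\pi_N^\infty$. The transition density is at most $C\epsilon^{-2}$, and hence so is the density of $\pi_N^\infty$.

*Proof of (i).* Constants may now depend on $a$. By Lemma 1, we may condition on $y\in\Omega_A$, so that $y\sim\mu=\mu_{\theta^\circ,A}$. Let $\bar S$ and $v$ be the corresponding mean and direction.

*Step 1: exponential moments.* For unit $w$, integrating (P.5) twice gives $\log\mathbb E_\mu e^{sw^T(S-\bar S)}\le CN^2s^2$ for $|s|\le r/2$. This extends to all $s$ because $\|S\|\le CN^2$. Thus $(S-\bar S)/N$ is sub-Gaussian. Put $s_N=\sqrt{(\log N)/N}$ and

$$\Psi(y)=c_2\|S(y)-\bar S\|^2/N^2+s_N|v^T(S(y)-\bar S)|,$$

where $c_2>0$ is small and depends only on $\beta$ and $r$. By (P.6) and the Cauchy–Schwarz inequality, $\mathbb E_\mu e^\Psi\le N^C$. In particular, $\mathbb E_\mu\Psi\le C\log N$.

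*Step 2: the auxiliary networks.* We use the change of measure behind the identity of Jarzynski (1997). Fix $\theta\in\Theta$ and put $Q_j=(\theta-\theta^\circ)^T(S(y)-S(\tilde y_j))$. For $y,\tilde y_j\in\Omega_A$,

$$\mu(y)e^{Q_j}=\mu(\tilde y_j)\,p(y|\theta)/p(\tilde y_j|\theta).$$

Multiply by the transition probability from $y$ to $\tilde y_j$ and sum over $y\in\Omega_A$. Since the inner chain preserves $p(\cdot|\theta)$, we obtain

$$\mathbb E\big[e^{Q_j+\Psi(\tilde y_j)};\ \tilde y_j\in\Omega_A\big]\le\mathbb E_\mu e^\Psi\le N^C.$$

Now draw $\theta$ from $\pi_N^\infty$, which depends on $y$. Its density is at most $CN^{2a}$, so the same bound holds with a larger $C$. Apply Jensen's inequality to $(Q_j+\Psi(\tilde y_j))\mathbf 1\{\tilde y_j\in\Omega_A\}$. The event $\tilde y_j\notin\Omega_A$ has exponentially small probability by Lemma 2, and $|Q_j|+\Psi\le CN^2$. Hence $\mathbb E[Q_j+\Psi(\tilde y_j)]\le C\log N$.

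Average over $j$ and add the bound on $\mathbb E\Psi(y)$. The estimated gradient $b$ in (2.1) then satisfies

$$\mathbb E(\theta-\theta^\circ)^Tb+\frac{c_2}{2N^2}\mathbb E\|b\|^2+s_N\mathbb E|v^Tb|\le C\log N. \tag{P.10}$$

*Step 3: stationarity.* Let $J$ be the displacement caused by $\mathcal R$ in one iteration. Every face of $\Theta$ is at distance at least $r/2$ from $\theta^\circ$. So each reflection lowers the squared distance to $\theta^\circ$ by at least $r$ times its displacement. Since $\mathbb E\|\theta-\theta^\circ\|^2$ is unchanged by an iteration,

$$\frac r\epsilon\,\mathbb E\|J\|\le\mathbb E(\theta-\theta^\circ)^Tb+\frac\epsilon4\mathbb E\|b\|^2+4.$$

Taking $c_*\le2c_2$ and using (P.10), we get

$$\mathbb E\big[\tfrac12|v^Tb|+\|J\|/\epsilon\big]\le C\sqrt{N\log N}.$$

By Markov's inequality, the same expectation given $y$ is at most $(C/\alpha)\sqrt{N\log N}$ with probability at least $1-\alpha/2$. For such $y$, apply Lemma 7 to $s_t=v^T(\theta^{(t)}-\theta^\circ)$ in the stationary chain. Since $\epsilon N\log N\to0$, it gives

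$$W_2(\pi_N^\infty,\delta_{\theta^\circ})\ge c\alpha/\sqrt{N\log N}.$$

Theorem 3.1 and the triangle inequality complete the proof. ∎

*Proof of (ii).* With probability tending to one, $y\in\Omega_A^\circ$ for some $A$. Fix such a $y$. In Model II, $S_4=N|A|$ throughout $\Omega_A$. By Lemma 2(b), $\mathbb E|b_4|\le N^2e^{-cN}$ at every $\theta\in\Theta$.

Let $\omega=n\pi/(2r)$ for a fixed integer $n\ge1$. The function $\cos(\omega(\theta_4+r))$ is unchanged by $\mathcal R$. Stationarity therefore gives

$$(1-e^{-\epsilon\omega^2/2})\,\big|\mathbb E\cos(\omega(\theta_4+r))\big|\le\tfrac12\omega\epsilon N^2e^{-cN}.$$

Each of these cosine coefficients tends to zero, uniformly over such $y$ and over $\epsilon\in(0,1]$. So the law of $\theta_4$ converges weakly to the uniform law on $[-r,r]$. That law has standard deviation $r/\sqrt3>r/2$, while the posterior concentrates at a point. ∎

*Proof of (iii).* Fix $y$ as in (ii), and let $\varrho^2=\max\{\epsilon,\limsup_t\mathbb E\|\theta^{(t)}-\theta^\circ\|^2\}$. We may assume that this is finite. By Chebyshev's inequality,

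$$\limsup_t\mathbb E|b_4^{(t)}|\le N^2\Big\{\limsup_t\mathbb P(\theta^{(t)}\notin\Theta)+e^{-cN}\Big\}\le CN^2(\varrho^2+e^{-cN}).$$

Lemma 7, applied to $\theta_4^{(t)}-\theta_4^\circ$, gives $CN^2\varrho(\varrho^2+e^{-cN})\ge1$. Hence $\varrho\ge cN^{-2/3}$. Since $\epsilon\le N^{-2}$, the claim follows from Theorem 3.1. ∎

### P.5 Proof of Theorem 3.3

We use Le Cam's two-point method. Start from $\gamma=0$, and put $k=k_{\theta^*}$, $x=k/N$, $v=v(\theta^*,k)$ and $\theta'=\theta^*+\tau_Nv$. The fixed point $q$ is unchanged by this move, and it does not depend on $\gamma$. The function $\Phi$ of the perturbed model therefore satisfies

$$\Phi^\gamma(\theta',x)=\Phi(\theta^*,x)+\tau_Nv^T(\rho_1-\rho_2)+\gamma\theta_1'.$$

Here $\Phi(\theta^*,x)=O(1/N)$, and $\theta_1'$ is close to $-\beta/8$. Choose $\gamma=O(\tau_N)$ so that the right side vanishes, and set $S'=S^\gamma-\gamma Nk\,\mathbf e_1$. By (P.9), the event $K=k$ has probability at least $c$ in both experiments.

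If $|A|=k$, then $S'=S$ on $\Omega_A$ and at every network within one dyad of it. Given $K=k$, the set $A$ is uniform in both experiments. Given $A$, the two laws of $y$ are $\mu_{\theta^*,A}$ and $\mu_{\theta',A}$. In Model I, their Kullback–Leibler divergence is at most $CN\tau_N^2=C$ by (P.6). In Model II they are equal, because $v=\pm\mathbf e_4$ and $S_4$ is constant on $\Omega_A$.

By (P.1) and Lemma 2(a), the two data laws share mass at least $c$ on $\bigcup_{|A|=k}\Omega_A^\circ$. By Theorem 3.1, we may discard shared mass $o(1)$ and assume that the two posteriors are within $W_2$-distance $\tau_N/10$ of $\delta_{\theta^*}$ and $\delta_{\theta'}$, respectively.

Fix a remaining $y$, and run the procedure in both models with the same random numbers. By Lemma 2(b), the outputs agree with probability at least $1-e^{-cN}$. Suppose that both Wasserstein errors were below $\tau_N/10$. Each output would then be within $\tau_N/5$ of its own parameter in root mean square. By Chebyshev's inequality, the outputs could agree with probability at most $8/25$, a contradiction.

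So for each such $y$, one of the two errors is at least $\tau_N/10$. Summing over the shared mass proves the theorem. ∎

### P.6 Proof of Theorem 3.4

As in Chatterjee (2007), we bound the score and the curvature of the pseudolikelihood. Work under $\mu_{\theta^\circ,A}$; all bounds are uniform in $\theta^\circ$, $\gamma$ and $A$. Decompose $w=u+sv$ with $u\perp v$, and put $\|w\|_N^2=N^2\|u\|^2+Ns^2$.

The score at $\theta^\circ$ is $\xi=\sum_e\Delta_eS\,(y_e-\sigma_e)$. Lemma 3(b) and (P.5) give $\mathbb E\|\xi\|^2\le CN^2$ and $\mathbb E(v^T\xi)^2\le CN$. The change statistics are bounded. Hence, for $\theta^\circ+w\in\Theta$, the log-pseudolikelihood at $\theta^\circ+w$ exceeds its value at $\theta^\circ$ by at most

$$O_P(1)\|w\|_N-c\sum_e(w^T\Delta_eS)^2.$$

For the upper bound, it therefore suffices to show that, with probability tending to one,

$$\sum_e(w^T\Delta_eS)^2\ge c\|w\|_N^2\quad\text{for all }w. \tag{P.11}$$

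As in Lemma 6, $v_3=0$. On the relevant degree ranges, $v^TG'(d)=3v_2(d-\bar d_1)(d-\bar d_2)$, and $|v_2|\ge c$ because $v$ is a unit vector. Put $t_i=v^TG'(d_i)$. Then $|t_i|\asymp|d_i-\bar d_a|$ for $i$ in class $a$. By Lemma 4, $\mathbb Et_i=O(1/N)$ and $\mathbb Et_i^2\le C/N$.

Let $F=\sum_j(y_{ij}-\sigma_{ij})$. Lemma 3(b) gives $\mathbb EF^2\le CN$, and (P.3) gives $\operatorname{Cov}(F,d_i)\ge c$. Thus $\mathbb Et_i^2\ge c/N$. By Lemma 3(a), $\operatorname{Var}(\sum_it_i^2)\le C/N$, and the sum of the $t_i$ over either class has variance at most $C$. So $\sum_it_i^2\ge c$ with probability tending to one, and both class sums are $O_P(1)$.

By (P.2) and (P.5),

$$w^T\Delta_{ij}S=u^T\ell_{ij}+s(t_i+t_j)+\mathrm{err}_{ij},\qquad\|\mathrm{err}\|_2=O_P(\sqrt N\|u\|+|s|)=o_P(\|w\|_N).$$

Regard the two main terms as vectors indexed by dyads. The first has squared norm at least $cN^2\|u\|^2$, by Lemma 6. The second has squared norm at least $(N-2)s^2\sum_it_i^2\ge cNs^2$. Their inner product involves the $t_i$ only through the class sums, so it is $O_P(N\|u\||s|)=o_P(\|w\|_N^2)$. This proves (P.11), and hence $\|\hat\theta-\theta^\circ\|=O_P(N^{-1/2})$.

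For the lower bound, choose $C_1$ so that $\|\hat\theta-\theta\|\le C_1N^{-1/2}$ has probability at least $1/2$ under every $\mu_{\theta,A}$. Apply this at $\theta'=\theta^\circ+(C_1+1)N^{-1/2}v$. By (P.6), the likelihood ratio $\mu_{\theta',A}/\mu_{\theta^\circ,A}$ has bounded second moment under $\mu_{\theta^\circ,A}$. By the Cauchy–Schwarz inequality, the event $\|\hat\theta-\theta'\|\le C_1N^{-1/2}$ has probability at least $c$ under $\mu_{\theta^\circ,A}$. On this event, $\|\hat\theta-\theta^\circ\|\ge N^{-1/2}$. Averaging over $A$ and using Lemma 1 proves both assertions. ∎
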